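\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}

\title{Dropout: Capacity Control beyond Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much capacity control the dropout regularizer provides in matrix completion when entries are sampled from an arbitrary distribution. If rows and columns are drawn independently, the expected regularizer reduces to a weighted trace-norm, and bounding it gives uniform convergence for $d\times d$ matrices from $\tilde O(d)$ samples. We show that without independence, the exponent of the worst-case sample complexity is exactly $4/3$. The lower bound uses Ruzsa--Szemer\'edi graphs. It holds for a distribution that is uniform on all but a polynomially small fraction of every row and column, where the trace-norm keeps its usual guarantees. More generally, we bound the generalization gap in terms of the dimensions, the sample size, the width, and the values of the expected and empirical regularizers, and we show that the bound is tight in all of them up to subpolynomial factors.
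\end{abstract}

\section{Introduction}

Dropout trains a model while switching off random subsets of its units \citep{hinton}. In a matrix factorization $UV^\top=\sum_{t=1}^{d_1}u_tv_t^\top$, the units are the rank-one terms. Under the squared loss, dropping them adds a penalty $\hat R(U,V)$ to the training error: the sum of the mean squares of these terms on the observed entries. Let $R(U,V)$ be its expectation.

\citet{arora} used this penalty to explain generalization. They assume that the row and the column of an observation are independent, and show that the least value of $d_1R$ over the factorizations of a matrix is then its squared weighted trace-norm. As a result, the $d\times d$ factorizations with $d_1R\le\alpha$ generalize uniformly from $\tilde O(\alpha d)$ observations.

In a recommender system, independence means that all users choose items from the same distribution. The regularizer is defined without this assumption, and it then depends on the whole sampling distribution, whereas the weighted trace-norm sees only the marginals. One might therefore expect it to cope with dependence at least as well. \emph{What is the capacity of the class $\{d_1R\le\alpha\}$ when the sampling distribution is arbitrary?} We answer this question as follows.

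\begin{enumerate}
\item In Section~\ref{sec:general}, we give nearly matching upper and lower bounds on the worst-case generalization gap of factorizations with $d_1R\le\alpha$ and $d_1\hat R\le\hat\alpha$. For $d\times d$ matrices and $1\le\alpha\le\min\{\hat\alpha,d_1,d\}$, the sample complexity at constant accuracy is
\begin{equation}\label{eq:nstar}
n_*=d\sqrt{\alpha\cdot\min\{\hat\alpha,\ d_1,\ (\alpha d^2)^{1/3}\}},
\end{equation}
up to subpolynomial factors. If only $R$ is constrained, this is $\alpha^{2/3}d^{4/3}$.
\item In Section~\ref{sec:uniform}, we show that the exponent $4/3$ already occurs for distributions that are polynomially close to uniform. With fewer samples, a wide factorization penalized by $R$ cannot learn even the all-ones matrix, whatever the strength of the penalty.
\item In Section~\ref{sec:role}, we show that minimizers of the actual dropout objective avoid this failure. If no row is sampled much too often, those with $d_1R\le\alpha$ generalize from $\tilde O(\alpha d)$ samples, at every width and every positive dropout rate.
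\end{enumerate}

\subsection{Related Work}

\citet{cavazza}, \citet{mav} and \citet{ma19} relate dropout to the nuclear norm in fully observed matrix factorization and in linear networks. \citet{ma20} analyze dropout training of ReLU networks, and \citet{agrawal} use explicit dropout regularizers as deterministic penalties. For generalized linear models, \citet{wager} propose estimating the regularizer from unlabeled data. In our setting, unlimited unlabeled data would replace $\hat R$ by $R$, which gives the objective studied in Section~\ref{sec:uniform}.

The closest work is Theorem~1 of \citet{arora}. For nondegenerate product distributions on $d\times d$ matrices, it bounds the gap by $O(\sqrt{\alpha d\log d/n})$. It is stated for dropout minimizers, and its proof applies to every factorization with $d_1R\le\alpha$. For general distributions, the only earlier bounds we know for this class ignore the regularizer and count parameters, as in \citet{saj}. They require $\tilde O(d\min\{d_1,d\})$ samples.

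\paragraph{Trace-norms under Arbitrary Sampling.}
\citet{ss} introduced the weighted trace-norm after showing that the unweighted one can need $d^{4/3}$ samples. Their example has the same exponent as ours but a different cause, namely very uneven marginals. \citet{foygel} prove the square-root rate for the weighted trace-norm whenever the marginals are at least a constant multiple of uniform. For bounded losses, they prove the rate $O((\alpha d\log d/n)^{1/3})$ under every distribution. Thus $\tilde O(\alpha d)$ samples always give constant accuracy, and our lower bounds separate the dropout regularizer from the weighted trace-norm by a polynomial factor.

\paragraph{Techniques.}
From \citet{ss} and \citet{foygel} we take the idea of memorizing the sample on a part of the matrix that has a chosen probability. The new ingredient in our lower bounds is the use of graphs made of large induced matchings \citep{rs}. Lemma~\ref{lem:rs} is the construction of \citet[Theorem~2.6]{ams}, which builds on \citet{foxloh}, with a small change that makes the graph regular. Our upper bound separates the large and small values of a rank-one matrix, in the spirit of \citet{fks}. The large values are handled by counting types, as in universal coding \citep{shtarkov}. We also use the packing argument of \citet{dudley}, sign patterns of polynomials as in \citet{saj}, and symmetrization with an offset as in \citet{lrs}.

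\subsection{Notation and Preliminaries}

Matrices have size $d_2\times d_0$. We assume $2\le d_0\le d_2\le n$ and write $D=d_0d_2$. The sample consists of $n$ i.i.d.\ pairs $(x_\ell,y_\ell)$, with an entry $x_\ell\in[d_2]\times[d_0]$ and a label $y_\ell\in[-1,1]$. The distribution of the entry is $P$, and its empirical distribution is $\hat P$. For a distribution $Q$ on entries, $\|M\|_Q^2=\sum_xQ(x)M(x)^2$. The true risk is $L(M)=\E(y-M(x))^2$, and $\hat L(M)$ is its sample average. The map $g$ clips every entry to $[-1,1]$, so $\hat L(g(M))\le\hat L(M)$. We write $z_+=\max\{z,0\}$, and $\sigma$ for a vector of independent uniform signs. Logarithms are natural, and $C$ is an absolute constant that may change between occurrences.

\section{Arbitrary Sampling}\label{sec:general}

Let $U\in\R^{d_2\times d_1}$ and $V\in\R^{d_0\times d_1}$ have columns $u_t$ and $v_t$. Dropout with rate $p$ corresponds to the objective \citep[Proposition~2]{arora}
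\begin{equation}\label{eq:obj}
\hat L(UV^\top)+\lambda\hat R(U,V),\qquad \lambda=\frac p{1-p},
\end{equation}
where the \emph{empirical} and \emph{expected} regularizers are
\[
\hat R(U,V)=\sum_{t=1}^{d_1}\|u_tv_t^\top\|_{\hat P}^2,\qquad R(U,V)=\sum_{t=1}^{d_1}\|u_tv_t^\top\|_P^2 .
\]
Splitting each term into equal copies reduces both regularizers in proportion to the width, so the natural measures of size are $d_1R$ and $d_1\hat R$. Let $\Gamma(U,V)=L(g(UV^\top))-\hat L(g(UV^\top))$ be the generalization gap. For $1\le\alpha\le\hat\alpha\le\infty$, with $\alpha$ finite, we study
\[
\Delta=\sup\big\{\Gamma(U,V)_+:\ d_1R(U,V)\le\alpha,\ \ d_1\hat R(U,V)\le\hat\alpha\big\}.
\]
The class of \citet{arora} is the case $\hat\alpha=\infty$. The price of dependence between rows and columns will be
\begin{equation}\label{eq:eps}
\eps=\min\left\{\Big(\frac{\alpha\hat\alpha D}{n^2}\Big)^{1/4},\ \Big(\frac{\alpha d_1D}{n^2}\Big)^{1/3},\ \Big(\frac{\alpha^2D^2}{n^3}\Big)^{1/5}\right\}.
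\end{equation}

\begin{theorem}\label{thm:upper}
For every distribution of entries and labels,
\[
\E\Delta\le C\left(\sqrt{\frac{\alpha d_2}n}\,\log\frac{en}{d_0}+\eps\right).
\]
If $\hat\alpha=\infty$, then for every $\delta\in(0,1)$ we also have $\Delta\le\E\Delta+\sqrt{8\log(1/\delta)/n}$ with probability at least $1-\delta$.
\end{theorem}

Up to logarithms, the first term is the rate for product distributions. The second arises because a rank-one matrix with $\|A\|_P\le1$, chosen after seeing the sample, can be very large on a few observations. We show that for $r\le d_0$, its $r$-th largest value is at most of order $\sqrt{nD/r^3}$ (Lemma~\ref{lem:order} in the Appendix). We then remove the largest values of each term $u_tv_t^\top$. The error from doing so can be bounded using the empirical regularizer, the width, or the number of entries in the matrix. These three bounds give the three expressions in \eqref{eq:eps}.

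None of the three can be improved by a polynomial factor.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\theta\in(0,1)$ there is $c_\theta>0$ with the following property. Whenever $1\le\alpha\le\min\{\hat\alpha,d_0,d_1\}$, there is a distribution $P$ such that, with all labels equal to $1$,
\[
\E\Delta\ge c_\theta\min\left\{1,\ \sqrt{\frac{\alpha d_2}n}+d_0^{-\theta}\eps\right\}.
\]
\end{theorem}

For $d_0=d_2=d$, the two theorems make \eqref{eq:nstar} precise. The worst-case gap tends to zero when $n/(n_*\log^2(e\alpha))\to\infty$, and it stays bounded away from zero when $n\le d^{-\theta}n_*$ for a fixed $\theta>0$.

The width plays no role in the bound for product distributions, but it matters here. If $\hat\alpha=\infty$ and $\alpha\le d_1\le(\alpha d^2)^{1/3}$, then $n_*=d\sqrt{\alpha d_1}$. This is the geometric mean of the trace-norm sample complexity $\alpha d$ and the parameter count $d_1d$. Beyond the width $(\alpha d^2)^{1/3}$, the capacity stops growing.

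\section{Nearly Uniform Sampling}\label{sec:uniform}

The lower bounds for trace-norms cited above need very frequent or very rare rows. For dropout, it is enough to start from uniform sampling and forbid a small set of entries.

\begin{theorem}\label{thm:uniform}
For every $\theta\in(0,1/3)$ there is $c>0$ such that the following holds for all large $d=d_0=d_2$. There is a set $E\subseteq[d]\times[d]$ that omits at most $d^{1-c}$ entries of each row and each column, and has this property. Let $P$ be uniform on $E$, let $y=M_*(x)$ for any $M_*\in\{-1,1\}^{d\times d}$, and let $n\le d^{4/3-\theta}$ and $d_1\ge d^{2/3}$. Then, with probability at least $1-1/d$:
\begin{enumerate}
\item Some factorization has $d_1R(U,V)\le d^{-\theta}$, $\hat L(UV^\top)=0$ and $L(g(UV^\top))\ge1-2n/d^2$.
\item For every $\lambda>0$, every factorization that minimizes $\hat L(UV^\top)+\lambda R(U,V)$ within a factor of two has $L(g(UV^\top))\ge1-3d^{-\theta/2}$.
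\end{enumerate}
\end{theorem}

The marginals of $P$ are within a factor $1+o(1)$ of uniform. Hence the weighted trace-norm learns the all-ones matrix under $P$ to any constant accuracy from $O(d\log d)$ samples \citep{foygel}.

To see where $4/3$ comes from, call a set of edges in a bipartite graph $H$ an \emph{induced matching} if $(a,b')\notin H$ for any two distinct members $(a,b)$ and $(a',b')$. A single rank-one matrix can take arbitrary values on an induced matching and vanish on all other edges. There are nearly complete graphs with $N$ vertices on each side whose edges split into about $N$ induced matchings. Take $N\approx\sqrt n$ and replace each vertex by $d/N$ rows or columns, so that each edge becomes a block holding about one observation. Then about $\sqrt n$ rank-one terms memorize the sample and vanish on the rest of $E$. Their expected regularizer is the probability of the observed entries, about $n/d^2$. So $d_1R\approx n^{3/2}/d^2$, which is small until $n\approx d^{4/3}$.

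\section{Role of the Empirical Regularizer}\label{sec:role}

For a fixed factorization, $\hat R$ concentrates around $R$ \citep[Lemma~2]{arora}. As constraints on a class, however, the two behave differently. A bound on $\hat R$ alone is of no use until a constant fraction of the matrix has been seen. For example, take uniform sampling, zero labels and $d_1=d_0$, and write the indicator of the unobserved entries as the sum of its columns. Then $\hat L=\hat R=0$, while $L\ge1-n/D$. For wide factorizations of $d\times d$ matrices, constant bounds on the regularizers therefore give three different worst-case sample complexities:
\[
d_1\hat R\text{ alone: }d^2,\qquad d_1R\text{ alone: }d^{4/3-o(1)},\qquad\text{both: }d .
\]

Because Theorem~\ref{thm:upper} involves the product $\alpha\hat\alpha$, even a crude bound on $\hat R$ is useful. Minimizing \eqref{eq:obj} supplies one, since a minimizer never pays a larger penalty than an interpolant does.

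\begin{corollary}\label{cor:min}
Suppose that every row has probability at most $\kappa/d_2$. For any width, any $\lambda>0$ and any $\alpha\ge1$, let $\Delta_{\min}$ be the supremum of $\Gamma(U,V)_+$ over the global minimizers of \eqref{eq:obj} with $d_1R(U,V)\le\alpha$, taken to be zero if there are none. Then
\[
\E\Delta_{\min}\le C\left(\frac{\kappa\alpha d_2\log^2(en)}n\right)^{1/4}.
\]
\end{corollary}

The distribution in Theorem~\ref{thm:uniform} satisfies the assumption with $\kappa=2$. Under it, the nearly linear sample complexity of \citet{arora} remains true for dropout minimizers, although uniform convergence over $\{d_1R\le\alpha\}$ fails. \citet{nk} exhibit other settings in which an algorithm generalizes while uniform bounds are vacuous.

\section{Conclusion}

We determined the worst-case capacity of the dropout regularizer in matrix completion, up to subpolynomial factors. Its agreement with the weighted trace-norm is fragile: a vanishing perturbation of uniform sampling raises the exponent of the sample complexity from $1$ to $4/3$. Our lower bounds concern the regularized class and the objective $\hat L+\lambda R$. For minimizers of the empirical objective \eqref{eq:obj}, we do not know whether the row condition or the exponent $1/4$ in Corollary~\ref{cor:min} is necessary.

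\clearpage
\appendix
\begin{center}{\bf\Large Supplementary Materials}\end{center}

\section{Auxiliary Results}

We use the inequalities of Hoeffding and McDiarmid, the binomial tail bound $\Pr(Z\ge k)\le(e\E Z/k)^k$, and the following three results.

\begin{theorem}[\citealp{warren}]\label{thm:warren}
If $h\ge m$, then $h$ real polynomials of degree at most two in $m$ variables realize at most $(8eh/m)^m$ sign patterns in $\{-1,1\}^h$.
\end{theorem}

\begin{theorem}[Dudley's inequality; \citealp{vershynin}, Theorem~8.1.3]\label{thm:dudley}
If $\cK\subset\R^n$ has Euclidean covering numbers $\mathcal N(\rho)$, then $\E\sup_{z\in\cK}\langle\sigma,z\rangle\le C\int_0^\infty\sqrt{\log\mathcal N(\rho)}\,d\rho$.
\end{theorem}

\begin{theorem}[Contraction; \citealp{ssbd}, Lemma~26.9]\label{thm:contraction}
If $\phi_1,\dots,\phi_n$ are $b$-Lipschitz and $\cK\subset\R^n$, then $\E\sup_{z\in\cK}\sum_\ell\sigma_\ell\phi_\ell(z_\ell)\le b\,\E\sup_{z\in\cK}\langle\sigma,z\rangle$.
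\end{theorem}

We also need to increase the width of a factorization.

\begin{lemma}[Widening]\label{lem:widen}
Suppose a factorization of width $k\le d_1$ has regularizers $R_0$ and $\hat R_0$. Then the same matrix has a factorization of width $d_1$ with $d_1R\le2kR_0$ and $d_1\hat R\le2k\hat R_0$.
\end{lemma}
\begin{proof}
Let $r=\lfloor d_1/k\rfloor\ge d_1/(2k)$. Replace each pair $(u_t,v_t)$ by $r$ copies of $(u_t/r,v_t)$, and pad with zeros. Both regularizers are divided by $r$.
\end{proof}

\section{Upper Bounds}

Let $\cA=\{uv^\top:\|uv^\top\|_P\le1\}$. For a matrix $A$, order the coordinates of $(A(x_1),\dots,A(x_n))$ by decreasing absolute value, breaking ties by index. Let $A_{(r)}$ be the $r$-th absolute value in this order. Let $A^{>s}\in\R^n$ be the same vector with its $s$ largest coordinates set to zero. Put $W_r=\sup_{A\in\cA}A_{(r)}$.

\begin{lemma}[Order statistics of rank-one matrices]\label{lem:order}
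For every $P$ and every $r\in[n]$,
\[
\E W_r^2\le e^3\,\frac nr\Big(1+\frac{d_0}r\Big)\Big(1+\frac{d_2}r\Big).
\]
\end{lemma}
\begin{proof}
The \emph{type} of a sequence $z=(z_1,\dots,z_r)$ of entries records how often each row and each column occurs in it. There are at most $\binom{r+d_0}r\binom{r+d_2}r$ types. For $A=uv^\top$, the product $\prod_\ell A(z_\ell)^2$ depends only on the type of $z$. Let $\pi(z)$ be the probability that $r$ independent draws from $P$ have the same type as $z$. For every $A\in\cA$,
\[
\pi(z)\prod_{\ell=1}^rA(z_\ell)^2\le\sum_{z'}\prod_{\ell=1}^rP(z'_\ell)A(z'_\ell)^2=\|A\|_P^{2r}\le1 .
\]
Apply this to the $r$ observations at which $|A|$ is largest. It gives
\[
W_r^{2r}\le\sum_{F\subseteq[n],\,|F|=r}\frac1{\pi((x_\ell)_{\ell\in F})} .
\]
The expectation of each summand is the number of types of positive probability. Hence $\E W_r^{2r}\le\binom nr\binom{r+d_0}r\binom{r+d_2}r$. The claim follows from Jensen's inequality and $\binom ar\le(ea/r)^r$.
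\end{proof}

\begin{lemma}\label{lem:cone}
Let $\cT_1,\dots,\cT_J:\R^{d_2\times d_0}\to\R^n$ be linear maps, and let $\cK$ be the set of vectors $\cT_j(uv^\top)$ of Euclidean norm at most one. Then $\E\sup_{z\in\cK}\langle\sigma,z\rangle\le C\sqrt{d_2+\log J}$.
\end{lemma}
\begin{proof}
By scaling and symmetry, it suffices to consider the unit vectors in $\cK$. Fix one map $\cT$ and $\rho\in(0,1]$. Suppose that $Q$ unit vectors of the form $\cT(uv^\top)$ are at pairwise distance at least $\rho$. Put $m=d_0+d_2$ and $b=(\log Q)/m$. We claim that $b\le2\log(64e/\rho)$, and may assume $b\ge1$.

Draw $h=\lceil2\pi(\log Q)/\rho\rceil$ independent standard Gaussian vectors $\gamma_i\in\R^n$, and note that $m\le h\le8mb/\rho$. The sign of $\langle\gamma_i,\cdot\rangle$ separates two of the unit vectors with probability equal to their angle divided by $\pi$, which is at least $\rho/\pi$. Since $\binom Q2e^{-h\rho/\pi}<1$, some choice of the $\gamma_i$ gives all $Q$ vectors distinct sign patterns with no zeros. Each function $(u,v)\mapsto\langle\gamma_i,\cT(uv^\top)\rangle$ is a polynomial of degree at most two in $m$ variables. Theorem~\ref{thm:warren} gives $e^b\le64eb/\rho$, and $b\le e^{b/2}$ proves the claim.

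The unit vectors in $\cK$ therefore have covering numbers at most $J(64e/\rho)^{2m}$ for $\rho\le1$. Now apply Theorem~\ref{thm:dudley}.
\end{proof}

\begin{lemma}[Trimmed Rademacher complexity]\label{lem:trim}
For an integer $0\le s\le d_2$, let $T_s=\frac1n\sup_{A\in\cA}\langle\sigma,A^{>s}\rangle$. Then
\[
\E T_s\le C\left(\sqrt{\frac{d_2}n}\log\frac{en}{d_0}+\sqrt{\frac D{n(s+1)}}\right).
\]
\end{lemma}
\begin{proof}
We have $nT_s\le\sum_{s<r\le d_2}W_r+nT_{d_2}$. By Lemma~\ref{lem:order}, $\E W_r\le C\sqrt{nD}\,r^{-3/2}$ for $r\le d_0$, and $\E W_r\le C\sqrt{nd_2}/r$ for $d_0<r\le d_2$. Thus
\[
\sum_{s<r\le d_2}\E W_r\le C\sqrt{\frac{nD}{s+1}}+C\sqrt{nd_2}\,\log\frac{d_2}{d_0}.
\]
Next, let $Z^2=\sum_{r>d_2}W_r^2$. Lemma~\ref{lem:order} gives $\E Z^2\le4e^3n\log(n/d_2)$. Condition on the sample. For $A\in\cA$, the vector $A^{>d_2}$ has norm at most $Z$. It is the image of $A$ under one of $\binom n{d_2}$ linear maps, one for each choice of the coordinates set to zero. Lemma~\ref{lem:cone} gives $n\E_\sigma T_{d_2}\le CZ\sqrt{d_2\log(en/d_2)}$. Averaging over the sample, $n\E T_{d_2}\le C\sqrt{nd_2}\log(en/d_2)$. Add the two estimates.
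\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\cW=\{(U,V):d_1R\le\alpha\}$, which does not depend on the sample. For $(U,V)\in\cW$, write $M=UV^\top$ and $A_t=u_tv_t^\top$. By Cauchy--Schwarz, $\sum_t\|A_t\|_P\le\sqrt\alpha$. The functions $\phi_\ell(z)=(y_\ell-g(z))^2$ are $4$-Lipschitz and take values in $[0,4]$.

\emph{Symmetrization.} The zero factorization is always feasible, and $\E|\Gamma(0,0)|\le n^{-1/2}$. So dropping the positive part in $\Delta$ costs at most $n^{-1/2}$ in expectation. For any $\eta\ge0$, with the convention $0\cdot\infty=0$,
\[
\E\Delta\le n^{-1/2}+2\eta\hat\alpha+\E\sup_{\cW}\big[\Gamma-\eta d_1(R+\hat R)\big].
\]
Write $L$ and $R$ as the expectations of $\hat L'$ and $\hat R'$, computed on an independent second sample, and move that expectation outside the supremum. Swapping the $\ell$-th points of the two samples changes the sign of their contribution to $\hat L'-\hat L$ and leaves $\hat R+\hat R'$ unchanged. We may therefore insert random signs and split the supremum between the two samples. This gives
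\[
\E\sup_{\cW}\big[\Gamma-\eta d_1(R+\hat R)\big]\le2\,\E\sup_{\cW}\Big[\frac1n\sum_\ell\sigma_\ell\phi_\ell(M(x_\ell))-\eta d_1\hat R\Big].
\]

\emph{Trimming.} Set $\tau=\alpha D/(n\eps^2)$ and $s=\min\{\lfloor\tau\rfloor,d_2\}$. To each factorization associate
\[
z=\sum_tA_t^{>s}\in\R^n,\qquad \mathrm{Err}=\frac4n\sum_\ell\min\{1,|M(x_\ell)-z_\ell|\}.
\]
Replacing $M(x_\ell)$ by $z_\ell$ changes the signed average above by at most $\mathrm{Err}$. Terms with $\|A_t\|_P=0$ vanish on the sample, and trimming commutes with positive scaling, so $\langle\sigma,z\rangle/n\le\sqrt\alpha\,T_s$. By Theorem~\ref{thm:contraction},
\begin{equation}\label{eq:master}
\E\Delta\le n^{-1/2}+8\sqrt\alpha\,\E T_s+\Big(2\eta\hat\alpha+2\,\E\sup_{\cW}\big[\mathrm{Err}-\eta d_1\hat R\big]\Big).
\end{equation}
Either $s+1\ge\tau$ or $s=d_2$, so $\sqrt{\alpha D/(n(s+1))}\le\eps+\sqrt{\alpha d_2/n}$. By Lemma~\ref{lem:trim}, the first two terms of \eqref{eq:master} satisfy the desired bound. We bound the term in parentheses according to which expression attains the minimum in \eqref{eq:eps}.

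\emph{Case 1: $\eps^4=\alpha\hat\alpha D/n^2$.} Here $\tau/n=\eps^2/\hat\alpha$. Apply Cauchy--Schwarz to the $s$ removed coordinates of each term, and then to the sum over $t$:
\[
\mathrm{Err}\le4\sqrt{\frac sn}\sum_t\|A_t\|_{\hat P}\le4\sqrt{\frac{\tau d_1\hat R}n}\le\eta d_1\hat R+\frac{4\tau}{\eta n}.
\]
With $\eta=\eps/\hat\alpha$, the term in parentheses is at most $10\eps$.

\emph{Case 2: $\eps^3=\alpha d_1D/n^2$.} Take $\eta=0$. At most $d_1s$ coordinates are changed, so $\mathrm{Err}\le4d_1\tau/n=4\eps$.

\emph{Case 3: $\eps^5=\alpha^2D^2/n^3$.} Take $\eta=0$. Let $\Lambda=2n+D/\eps$ and $G=\{\ell:n\hat P(x_\ell)\le\Lambda P(x_\ell)\}$. Every matrix $A$ satisfies $\sum_{\ell\in G}A(x_\ell)^2\le\Lambda\|A\|_P^2$. Using Cauchy--Schwarz on the removed coordinates in $G$, and then $\alpha\tau D/(\eps n^2)=\eps^2$, we get
\[
\frac{\mathrm{Err}}4\le\frac{n-|G|}n+\frac{\sqrt{\alpha s\Lambda}}n\le\frac{n-|G|}n+\sqrt{\frac{2\alpha d_2}n}+\eps .
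\]
It remains to bound $\E(n-|G|)/n=\Pr(1\notin G)$. Condition on $x_1=x$ and put $\nu=nP(x)$. Then $n\hat P(x)=1+Y$, where $Y$ is binomial with mean and variance at most $\nu$. Since $Y-2\nu\le(Y-\E Y)-\nu\le(Y-\E Y)^2/(4\nu)$, we have $\E(1+Y-2\nu)_+\le5/4$. Markov's inequality gives
\[
\Pr(1\notin G\mid x_1=x)=\Pr\Big(1+Y-2\nu>\frac{DP(x)}\eps\Big)\le\frac{5\eps}{4DP(x)}.
\]
Averaging over the at most $D$ possible entries gives $\Pr(1\notin G)\le5\eps/4$.

This proves the bound on $\E\Delta$. If $\hat\alpha=\infty$, changing one observation changes $\Delta$ by at most $4/n$, and McDiarmid's inequality gives the last claim.
\end{proof}

\section{Lower Bounds}

\begin{lemma}[After \citealp{ams}]\label{lem:rs}
For every $\theta\in(0,1)$ there are $K\ge1$ and $c>0$ with the following property. For every real $X\ge1$ there is a bipartite graph with $N\in[X/K,X]$ vertices on each side, whose edges can be partitioned into at most $N^{1+\theta}$ induced matchings, and in which each vertex misses at most $\min\{N/2,N^{1-c}\}$ vertices of the other side.
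\end{lemma}
\begin{proof}
Fix an integer $q$ with $q^{\theta/2}\ge4e^4$, and let $m$ be a large multiple of $q$. Each side consists of the \emph{balanced} words in $[q]^m$, in which every letter occurs $m/q$ times. Among the at most $(m+1)^q$ vectors of letter counts, the balanced one is the most frequent. So the number $N$ of balanced words satisfies $q^m(m+1)^{-q}\le N\le q^m$. Join $a$ and $b$ if
\[
\big|\langle a,b\rangle-m(q+1)^2/4\big|\le m .
\]
For balanced $a$ and uniform $b\in[q]^m$, the inner product has mean $m(q+1)^2/4$ and is a sum of $m$ independent terms in $[0,q^2]$. Apply Hoeffding's inequality and condition on $b$ being balanced. The fraction of vertices missed by $a$ is at most $2(m+1)^qe^{-2m/q^4}$. For large $m$, this is at most $e^{-m/q^4}\le\min\{1/2,N^{-c}\}$, where $c=1/(q^4\log q)$. The other side is symmetric.

Group the edges by the vector $a+b$. There are at most $(2q)^m$ groups. Balanced words have equal norms, so two edges $(a,b)$ and $(a',b')$ in one group satisfy
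\[
\langle a,b'\rangle-\langle a,b\rangle=\langle a,a-a'\rangle=\tfrac12\|a-a'\|^2 .
\]
Say that they \emph{conflict} if $\|a-a'\|^2\le4m$. If they do not conflict, then $(a,b')$ is not an edge, and by symmetry neither is $(a',b)$. The number of integer vectors of squared norm at most $4m$ is at most $e^{4m}(\sum_{j\in\mathbb Z}e^{-j^2})^m\le(2e^4)^m$. Greedy coloring thus splits each group into at most $(2e^4)^m$ sets without conflicts, and these are induced matchings. Their total number is at most $(4e^4q)^m\le q^{m(1+\theta/2)}\le N^{1+\theta}$ for large $m$.

Finally, replacing $m$ by $m+q$ multiplies $N$ by at most $q^q$, which handles all large $X$. For bounded $X$, use a single edge and increase $K$.
\end{proof}

A \emph{blow-up} of a bipartite graph $H$ assigns disjoint sets of rows $I_a$ to its left vertices and disjoint sets of columns $J_b$ to its right vertices. Its \emph{blocks} are the sets $I_a\times J_b$ with $(a,b)\in H$.

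\begin{lemma}[Memorization]\label{lem:mem}
Consider a blow-up of a graph whose edges are partitioned into $k$ induced matchings. Suppose that every entry in the support of $P$ lies in a block or in an unassigned row. Let $\Omega$ be a set of entries in the blocks, with at most $\mu$ in each block, and let $d_1\ge k\mu$. For every $M_*$ with entries in $[-1,1]$, there is a factorization that equals $M_*$ on $\Omega$, vanishes on the rest of the support of $P$, and has
\[
d_1R\le2k\mu\,P(\Omega),\qquad d_1\hat R\le2k\mu\,\hat P(\Omega).
\]
\end{lemma}
\begin{proof}
Partition $\Omega$ into $k\mu$ possibly empty sets, each of which uses the blocks of one matching and has at most one entry per block. Let $F$ be one of these sets. Distinct entries $(i,j),(i',j')\in F$ have different rows and columns, and $(i,j')$ lies in an assigned row but in no block, so $P(i,j')=0$. Set $u(i)=M_*(i,j)$ and $v(j)=1$ for $(i,j)\in F$, with all other coordinates zero. Then $uv^\top$ equals $M_*$ on $F$ and vanishes on the rest of the support. Together, these terms form a factorization of width $k\mu$ with $R\le P(\Omega)$ and $\hat R\le\hat P(\Omega)$. Apply Lemma~\ref{lem:widen}.
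\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give one distribution for each of the two terms. The better of the two proves the theorem.

\emph{The first term.} Let $k=\min\{\lfloor\alpha\rfloor,\lfloor n/d_2\rfloor\}$, and let $P$ be uniform on the $h=kd_2$ entries of the first $k$ columns. Then $2\le h\le n$ and $h\ge\frac12\min\{\alpha d_2,n\}$. Let $M$ equal $1/2$ where $\hat P>P$, and zero elsewhere. Write $M$ as the sum of its first $k$ columns and apply Lemma~\ref{lem:widen}. This gives $d_1R\le k/2$ and $d_1\hat R\le k/2$, so the factorization is feasible. Its gap is $\frac38\sum_x|\hat P(x)-P(x)|$.

For $x$ in the support, the centered binomial variable $Y=n(\hat P(x)-P(x))$ has variance $\nu\ge n/(2h)\ge1/2$ and fourth moment at most $3\nu^2+\nu\le5\nu^2$. H\"older's inequality gives $\E|Y|\ge\sqrt{\nu/5}$. Hence
\begin{equation}\label{eq:first}
\E\Delta\ge\frac38\sqrt{\frac h{10n}}\ge\frac1{12}\min\Big\{1,\sqrt{\frac{\alpha d_2}n}\Big\}.
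\end{equation}

\emph{The second term.} Put $w=\eps^3n^2/(\alpha D)$. The three upper bounds on $\eps$ in \eqref{eq:eps} say that
\[
w\eps\le\hat\alpha,\qquad w\le d_1,\qquad w^2\le\eps n .
\]
If $\eps^2<\alpha d_2/n$, then \eqref{eq:first} suffices. It also suffices if $w^{1-\theta}<32$, because $w$ is then bounded in terms of $\theta$, and $\eps^3\le w(\alpha d_2/n)^2$. Assume that neither holds, and let $B=\lfloor\eps n/w^2\rfloor\ge1$. Then
\[
Bw\le\frac{\alpha D}{\eps^2n}\le d_0,\qquad B^3w^5\le\frac{\eps^3n^3}w=\alpha Dn .
\]
Apply Lemma~\ref{lem:rs} with $X=\min\{w^{1-\theta}/32,\sqrt{n/B}\}\ge1$, and take $B$ disjoint copies of the graph. Corresponding matchings in different copies can be merged. The union therefore splits into $k\le N^{1+\theta}\le w/32$ induced matchings. It has $h$ edges, where $BN^2/2\le h\le BN^2\le n$.

Blow up each left vertex to $r_2$ rows and each right vertex to $r_0$ columns, where $r_i=\lfloor d_i/(2BN)\rfloor$. Since $BN\le d_0/32$, we have $r_i\ge\max\{2,d_i/(4BN)\}$. Give each block probability $1/n$, spread uniformly over its entries. Put the remaining probability on one entry of an unassigned row.

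Let $\Omega$ consist of the observed entries in blocks that are hit exactly once. Then $\hat P(\Omega)=|\Omega|/n$ and $P(\Omega)=|\Omega|/(nr_0r_2)$. Apply Lemma~\ref{lem:mem} with $\mu=1$ and the all-ones matrix. The resulting factorization is feasible, because
\[
d_1R\le\frac w{16}\cdot\frac{BN^2}n\cdot\frac{16B^2N^2}D\le\frac{B^3w^5}{nD}\le\alpha,\qquad
d_1\hat R\le w\,\frac{Bw^2}n\le w\eps\le\hat\alpha .
\]
Its gap is $\hat P(\Omega)-P(\Omega)\ge3|\Omega|/(4n)$, and $\E|\Omega|=h(1-1/n)^{n-1}\ge h/e$. Using $N\ge X/K$ and $B\ge\eps n/(2w^2)$, we obtain
\[
\E\Delta\ge\frac{3BN^2}{8en}\ge c_\theta\min\{1,w^{-2\theta}\eps\}.
\]
Since $w\le d_0$, running the argument with $\theta/2$ in place of $\theta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
All estimates below are for large $d$. Apply Lemma~\ref{lem:rs} with parameter $\theta/4$ and $X=d^{2/3-\theta/2}\ge\sqrt d$, and call its constants $K$ and $c'$. Blow up the graph by dividing the rows, and also the columns, into $N$ groups of nearly equal size. Each group has size at most $2d/N$. Let $E$ be the union of the blocks. It omits at most $2dN^{-c'}\le d^{1-c'/3}$ entries of each row and column. In particular, $|E|\ge d^2/2$.

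Each block has probability at most $8/N^2$, and $n\le X^2\le K^2N^2$. So each block receives at most $8K^2$ observations in expectation. Let $\mu=\lceil\log d\rceil$. The probability that some block receives more than $\mu$ observations is at most $d^2(8eK^2/\mu)^\mu\le1/d$.

Suppose that no block does, and let $\Omega$ be the set of observed entries, so that $P(\Omega)\le2n/d^2$. The number $k$ of matchings satisfies $k\mu\le Xd^{\theta/6}\mu\le d^{2/3-\theta/4}\le d_1$. Lemma~\ref{lem:mem} gives a factorization with zero training error, true risk $1-P(\Omega)$, and
\[
d_1R\le2d^{2/3-\theta/4}\cdot\frac{2n}{d^2}\le4d^{-5\theta/4}\le d^{-\theta}.
\]
This proves the first claim. It also shows that the infimum of $\hat L+\lambda R$ is at most $\lambda d^{-\theta}/d_1$. A factorization within a factor of two of the infimum therefore satisfies
\[
\|g(UV^\top)\|_P\le\sum_t\|u_tv_t^\top\|_P\le\sqrt{d_1R}\le\sqrt2\,d^{-\theta/2}.
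\]
Since $\|M_*\|_P=1$, its true risk is at least $1-2\|g(UV^\top)\|_P\ge1-3d^{-\theta/2}$.
\end{proof}

\section{Dropout Minimizers}

\begin{proof}[Proof of Corollary~\ref{cor:min}]
Let $\xi=\kappa\alpha d_2\log^2(en)/n$. Note that $\kappa\ge1$. We may assume $\xi\le1$, since the gap is at most $4$. Put
\[
m=\lceil6\kappa n\log(en)/d_2\rceil,\qquad k=\lceil em\log(en)\rceil .
\]
Then $\alpha kD/n^2\le C\xi$ and $\alpha^2D/n^2\le\xi$, and the first term in Theorem~\ref{thm:upper} is at most $\sqrt\xi$. If $d_1<k$, apply that theorem with $\hat\alpha=\infty$. We have $\eps^3\le C\xi$, and the claim follows.

Now let $d_1\ge k$. The probability that some row receives more than $m$ observations is at most $d_2(e/6)^m\le n^{-3}$. This event contributes at most $4n^{-3}$ to the expectation, so suppose that it does not occur. Say that a set $J$ of columns \emph{isolates} an observed entry $(i,j)$ if $j$ is the only column in $J$ that is observed in row $i$. A random set that contains each column independently with probability $1/m$ isolates a given observed entry with probability at least $\frac1m(1-\frac1m)^{m-1}\ge1/(em)$. Since $ne^{-k/(em)}<1$, there are sets $J_1,\dots,J_k$ such that every observed entry is isolated by one of them. Assign each observed entry to one such set.

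Let $v_t$ be the indicator of $J_t$. Row $i$ has at most one entry assigned to $J_t$. Let $u_t(i)$ be the average label at that entry, or zero if there is none. Among the observed entries, $u_tv_t^\top$ is supported on those assigned to $J_t$. The sum of these terms equals the average label at every observed entry, so it minimizes $\hat L$ over all matrices, and it has $\hat R\le1$. By Lemma~\ref{lem:widen}, it has a factorization of width $d_1$ with $d_1\hat R\le2k$.

Since $\lambda>0$, comparison with this factorization shows that every global minimizer of \eqref{eq:obj} has $d_1\hat R\le2k$. Thus $\Delta_{\min}\le\Delta$ for $\hat\alpha=2k+\alpha$. With this choice $\eps^4\le C\xi$, and Theorem~\ref{thm:upper} completes the proof.
\end{proof}

\end{document}
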